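# The Exact Scaled Relative Graph of a Discrete-Time LTI System

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled relative graph (SRG) of a stable discrete-time linear time-invariant (LTI) system is known up to closure: in the Beltrami–Klein disk, the closure is the convex hull of the frequency-wise SRGs. This paper determines the SRG itself. We consider $m\times m$ transfer matrices whose entries, together with their conjugates, are quotients of $\mathcal H_\infty$ functions. This class includes every square state-space model, stable or not. The image of the SRG consists of the interior of the hull, the points common to almost all frequencies, and at most $m^2$ open boundary segments, which we identify. The formula fails for some stable systems outside the class. For a real state-space model of order $n$, every SRG point is generated exactly by a closed-form input built from at most $n+4$ frequencies. A face of the hull meets the SRG image if and only if it is touched at $n+1$ frequencies other than those of eigenvalues of the state matrix. In that case a real input of length $n+1$ reaches it. Both occurrences of $n+1$ are optimal.

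## I. Introduction

The scaled relative graph (SRG) of Ryu, Hannah, and Yin [1] records the gain and phase of every input–output pair of an operator. Chaffey, Forni, and Sepulchre [2] brought it into feedback analysis. Pates [3] showed that the Beltrami–Klein map turns the SRG of a linear operator into a numerical range.

For LTI systems, the available general descriptions concern the closure of the SRG. Nauta and Pates [4], [5] express it through the gains of real shifts of the operator, allowing unstable and irrational transfer matrices in [4]. Krebbekx et al. [6] use such gains for the hard SRG. Shi and Ruiz [7, Theorem 1] prove that, for stable square discrete-time state-space models, the Beltrami–Klein image of the closure is the convex hull of the frequency-wise numerical ranges. Operator theory offers parallel results. Klein [8] found the exact numerical range of a scalar Toeplitz operator. For matrix symbols, Bebiano and Spitkovsky [9] found its closure and made observations about its boundary.

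The proof in [7] reaches each point as a limit along ever longer truncated sinusoids. It therefore leaves open which points an admissible input actually generates, and hence which tight gain or sector bounds are attained. With one input, Klein's argument gives the relative interior of the hull. With several inputs the SRG can be open, closed, or neither, and it can contain just the middle portion of an edge of the hull.

Our main result, Theorem 1, replaces the closure formula with a formula for the SRG itself. It assumes neither stability nor finite dimension, only that the entries of the transfer matrix and their conjugates are quotients of $\mathcal H_\infty$ functions. Proposition 1 shows that the condition on the conjugates cannot be dropped. For real state-space models, Theorem 2 replaces the limiting inputs of [7] with exact ones, and Theorem 3 gives sharp finite tests for attainment. The closure statement in Theorem 1 is essentially contained in [4], [7], [9]. To our knowledge, the exact multivariable description, the bound on the number of boundary segments, and Theorems 2 and 3 are new.

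Section II fixes the notation. Section III proves the exact characterization, and Section IV treats state-space models. Examples and conclusions follow in Sections V and VI.

## II. Preliminaries

### A. Notation

We write $j$ for the imaginary unit and $M^*$ for the conjugate transpose. For a square matrix, $\Re M=(M+M^*)/2$ and $\Im M=(M-M^*)/(2j)$. Frequencies $\theta$ lie in $[0,2\pi)$, "a.e." refers to Lebesgue measure, and $\int f$ abbreviates $\frac1{2\pi}\int_0^{2\pi}f\,d\theta$.

The symbols $\operatorname{cl}$, $\operatorname{co}$, $\operatorname{int}$, and $\operatorname{ri}$ denote closure, convex hull, interior, and relative interior. A *face* of a compact convex set $K\subset\mathbb C$ is $K$ itself, its intersection with a supporting line, or a single extreme point. If a convex combination of points of $K$ with positive weights lies in a face, then so do all those points.

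Given uniformly bounded nonempty sets $Z_\theta\subset\mathbb C$, their *essential hull* $\operatorname{ess\,co}Z_\theta$ is the intersection of all closed half-planes that contain $Z_\theta$ for a.e. $\theta$. Countably many half-planes suffice, so the essential hull contains $Z_\theta$ a.e.

A *positive average* of a bounded measurable function $w$ is a number $\int\rho w$ with $\rho>0$ a.e. and $\int\rho=1$. We use the following fact repeatedly.

**(F)** If $w(\theta)\in K$ a.e., with $K$ compact and convex, then every positive average $\eta$ of $w$ lies in $K$. If $\eta$ lies in a face of $K$, then $w(\theta)$ lies in that face a.e.

For a face cut out by a supporting line, this holds because a nonnegative function with zero integral vanishes a.e. For an extreme point, apply that observation twice.

### B. Signal Spaces

The transform $U(z)=\sum_{k\ge0}u_kz^{-k}$ identifies one-sided square-summable sequences with the Hardy space $\mathcal H_2$. The space $\mathcal H_\infty$ consists of the bounded analytic functions on $|z|>1$, including $\infty$. Functions are identified with their boundary values at $z=e^{j\theta}$.

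Let $\mathcal N$ be the field of quotients of $\mathcal H_\infty$ functions. It contains $\mathcal H_2$, and its nonzero elements are nonzero a.e. [10, Ch. 2]. Define
$$\mathcal D=\{a\in\mathcal N:\ \bar a\in\mathcal N\}.$$
This is the class of pseudocontinuable functions, studied in [11]. It is a field closed under conjugation, and it contains all rational functions and all inner functions.

For $G\in\mathcal N^{m\times m}$, let $T_G$ be the operator $U\mapsto GU$ with domain $\{U\in\mathcal H_2^m:GU\in\mathcal H_2^m\}$. For a state-space model, $T_G$ is the zero-state response, restricted to inputs with square-summable output. For a stable model it is the operator of [7].

### C. Scaled Relative Graphs

The SRG of a linear operator $T$ is
$$\operatorname{SRG}(T)=\Big\{\tfrac{\|y\|}{\|u\|}e^{\pm j\angle(u,y)}:\ 0\ne u\in\operatorname{dom}T,\ y=Tu\Big\},$$
where $\cos\angle(u,y)=\Re\langle u,y\rangle/(\|u\|\|y\|)$ and the angle is zero if $y=0$. Inputs may be complex.

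### D. The Beltrami–Klein Map and Numerical Range

The map
$$f_{bk}(\zeta)=\frac{|\zeta|^2-1-2j\Re\zeta}{1+|\zeta|^2}$$
is a homeomorphism from the closed upper half-plane onto the closed unit disk without the point $1$, and $f_{bk}(\bar\zeta)=f_{bk}(\zeta)$. Hence
$$S_G:=f_{bk}(\operatorname{SRG}(T_G))$$
determines the SRG, which equals $f_{bk}^{-1}(S_G)$. As in [7], put
$$P=I+G^*G,\qquad Q=G^*G-I-j(G+G^*).$$
By Parseval's identity, an input $U$ with output $Y$ *generates* the point
$$\frac{\|y\|^2-\|u\|^2-2j\Re\langle u,y\rangle}{\|u\|^2+\|y\|^2}=\frac{\int U^*QU}{\int U^*PU}\in S_G.\tag{1}$$
The image of the SRG of the matrix $G(e^{j\theta})$ is
$$W_\theta=\Big\{\frac{x^*Q(\theta)x}{x^*P(\theta)x}:0\ne x\in\mathbb C^m\Big\}.$$
This is the numerical range of $\Phi_G(\theta)=P^{-1/2}QP^{-1/2}$, so it is compact and convex [3].

## III. Exact SRG of Discrete-Time LTI Systems

Three sets are built from the frequency-wise data:

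- the hull $K_G=\operatorname{ess\,co}W_\theta$;
- the set $E_G$ of points that belong to $W_\theta$ for a.e. $\theta$;
- the set $\mathcal A_G$ of positive averages of measurable functions $w$ with $w(\theta)\in W_\theta$ a.e.

A supporting line $\ell$ of $K_G$ is *persistent* if it meets $W_\theta$ for a.e. $\theta$. For such a line, put
$$K_\ell=\operatorname{ess\,co}(W_\theta\cap\ell).$$
Let $\mathcal L_G$ be the set of persistent lines for which $K_\ell$ is not a single point.

**Theorem 1.** *If $G\in\mathcal N^{m\times m}$, then $\operatorname{cl}S_G=K_G$ and $\operatorname{ri}K_G\subseteq S_G\subseteq\mathcal A_G$. If $G\in\mathcal D^{m\times m}$, then*
$$f_{bk}(\operatorname{SRG}(T_G))=\mathcal A_G=\operatorname{int}K_G\ \cup\ E_G\ \cup\bigcup_{\ell\in\mathcal L_G}\operatorname{ri}K_\ell,\tag{2}$$
*and $\mathcal L_G$ contains at most $m^2$ lines.*

*Proof.* For a nonzero $U\in\operatorname{dom}T_G$, the function $U^*PU$ is positive a.e. By (1), the point generated by $U$ is a positive average of
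$$w_U(\theta)=\frac{U^*QU}{U^*PU}\in W_\theta.$$
Thus $S_G\subseteq\mathcal A_G$.

*Step 1: inputs with restricted directions.* Let $R\in\mathcal N^{m\times r}$, $r\ge1$, have rank $r$ a.e. Define
$$W_\theta^R=\Big\{\frac{x^*R^*QRx}{x^*R^*PRx}:0\neq x\in\mathbb C^r\Big\},\qquad K^R=\operatorname{ess\,co}W_\theta^R.$$
Take any nonzero $\sigma\in\mathcal H_\infty$ for which $\sigma R$ and $\sigma GR$ have entries in $\mathcal H_\infty$. Let $S^R\subseteq S_G$ be the set generated by the inputs $U=\sigma Rv$, where $v$ is a nonzero vector polynomial in $z^{-1}$. We claim that
$$\operatorname{cl}S^R=K^R,\qquad \operatorname{ri}K^R\subseteq S^R.\tag{3}$$

The set $S^R$ is the numerical range of the form $\int U^*QU$ with respect to the inner product $\int U^*PU$. By the Toeplitz–Hausdorff theorem, it is convex. Given a half-plane $\{w:\Re(\bar cw)\le h\}$, put
$$H=R^*\big(hP-\Re(\bar cQ)\big)R.\tag{4}$$
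The half-plane contains $W^R_\theta$ if and only if $H(\theta)\succeq0$. It contains $S^R$ if and only if
$$\int|\sigma|^2v^*Hv\ge0\tag{5}$$
for every polynomial $v$ in $z^{-1}$.

Multiplying $v$ by a power of $z$ leaves the integrand unchanged, so (5) extends to trigonometric polynomials. Since $|\sigma|^2H$ is bounded, it extends to all $v\in L_2^r$. It is therefore equivalent to $H\succeq0$ a.e.

Hence $S^R$ and $K^R$ lie in the same closed half-planes, which gives the first part of (3). The second follows because a convex set contains the relative interior of its closure. Taking $R=I$ completes the proof of the assertions for $G\in\mathcal N^{m\times m}$.

From now on, $G$ has entries in $\mathbb F$, where $\mathbb F$ is either $\mathcal D$ or its subfield of rational functions. Both fields are closed under conjugation on the circle.

*Step 2: passing to a supporting line.* Let $R$ have entries in $\mathbb F$. Suppose that $\ell=\{\Re(\bar cw)=h\}$ meets $W_\theta^R$ a.e. and that $\Re(\bar cw)\le h$ on $K^R$. We construct $R'$ over $\mathbb F$, of full column rank a.e., such that
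$$W_\theta^{R'}=W_\theta^R\cap\ell\quad\text{a.e.}\tag{6}$$
Moreover, $R'$ has fewer columns than $R$ unless $K^R\subseteq\ell$.

The matrix $H$ in (4) has entries in $\mathbb F$ and is positive semidefinite a.e. A vector $x\neq0$ therefore gives a point of $\ell$ exactly when $H(\theta)x=0$. In particular, $H(\theta)$ is singular a.e.

Each minor of $H$ is either zero or nonzero a.e. Thus the rank of $H(\theta)$ equals, a.e., the rank $s$ of $H$ over $\mathbb F$, and $s<r$. Let the $r-s$ columns of $V$ be a basis of the kernel of $H$ over $\mathbb F$. By the same argument with minors, $V(\theta)$ has rank $r-s$ a.e., so its columns span $\ker H(\theta)$. Then $R'=RV$ satisfies (6). Finally, $s=0$ means $H=0$, which implies $K^R\subseteq\ell$.

*Step 3: $\mathcal A_G\subseteq S_G$.* Let $\eta$ be a positive average of $w$, where $w(\theta)\in W_\theta$ a.e. Consider the matrices $R$ over $\mathbb F$, of full column rank a.e., such that $w(\theta)\in W^R_\theta$ a.e. The identity is one of them. Choose one with the fewest columns. By (F), $\eta\in K^R$.

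Suppose that $\eta\notin\operatorname{ri}K^R$. Then some supporting line $\ell$ of $K^R$ passes through $\eta$ and does not contain $K^R$. By (F), $w(\theta)\in\ell$ a.e. Step 2 now gives a matrix $R'$ with fewer columns and $w(\theta)\in W_\theta^{R'}$ a.e., a contradiction. Hence, by (3),
$$\eta\in\operatorname{ri}K^R\subseteq S^R\subseteq S_G.\tag{7}$$

*Step 4: the explicit formula.* We have $\operatorname{int}K_G\subseteq S_G$ by Step 1, and $E_G\subseteq\mathcal A_G$ by taking $w$ constant. If $\ell$ is persistent, Step 2 applied to the identity matrix gives $K_\ell=K^{R'}$. So $\operatorname{ri}K_\ell\subseteq S_G$ by (3).

Conversely, let $\eta\in\mathcal A_G\setminus\operatorname{int}K_G$ be a positive average of $w$. Choose a supporting line $\ell$ of $K_G$ through $\eta$. By (F), $w(\theta)\in\ell$ a.e., so $\ell$ is persistent and $\eta\in K_\ell$. If $\eta$ is an extreme point of $K_\ell$, then (F) gives $w=\eta$ a.e., and $\eta\in E_G$. Otherwise $\ell\in\mathcal L_G$ and $\eta\in\operatorname{ri}K_\ell$. This proves (2).

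*Step 5: the number of segments.* Let $\ell\in\mathcal L_G$ and $e\in\ell$. The set of $\theta$ with $W_\theta\cap\ell=\{e\}$ has measure zero. Otherwise, with $R'$ as in Step 4, the matrix $R'^*(Q-eP)R'$ would vanish on a set of positive measure. It would then vanish a.e., giving $K_\ell=\{e\}$.

Now take finitely many distinct lines $\ell_i\in\mathcal L_G$. Choose $\theta_1$ so that $W_{\theta_1}\subseteq K_G$ meets each $\ell_i$, say at $e_i$. By the preceding paragraph, we can choose $\theta_2$ so that $W_{\theta_2}\subseteq K_G$ meets each $\ell_i$ at a point other than $e_i$. Each $\ell_i$ then supports $\operatorname{co}(W_{\theta_1}\cup W_{\theta_2})$ along a nondegenerate segment.

Consider the degree-$m$ forms
$$p_k(t,a,b)=\det\big(tI-a\Re\Phi_G(\theta_k)-b\Im\Phi_G(\theta_k)\big),\qquad k=1,2.$$
Identify the line $\{a\Re w+b\Im w=t\}$ with the projective point $(t:a:b)$. Since $\ell_i$ supports both numerical ranges, it is a common zero of $p_1$ and $p_2$.

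Let $p$ be the square-free part of $p_1p_2$, and let $\kappa(\varphi)$ be the support function of $\operatorname{co}(W_{\theta_1}\cup W_{\theta_2})$. The value $\kappa(\varphi)$ is the largest eigenvalue of $\Re\big(e^{-j\varphi}(\Phi_G(\theta_1)\oplus\Phi_G(\theta_2))\big)$. Thus $p$ vanishes along
$$\gamma(\varphi)=(\kappa(\varphi),\cos\varphi,\sin\varphi).$$
At the angle belonging to $\ell_i$, the one-sided derivatives of $\kappa$ differ, because the contact set is a nondegenerate segment. There the vectors $\gamma,\gamma'_+,\gamma'_-$ are linearly independent. The gradient of $p$ annihilates all three, by Euler's identity and one-sided differentiation. Hence $\ell_i$ is a singular point of $p=0$.

Write $p=p_0q_1q_2$. Here $p_0$, of degree $d$, is the product of the irreducible factors shared by $p_1$ and $p_2$. The form $q_k$, of degree at most $m-d$, is the product of those dividing only $p_k$. Each $\ell_i$ is a common zero of $q_1$ and $q_2$, a common zero of $p_0$ and $q_1q_2$, or a singular point of $p_0=0$. A reduced curve of degree $d$ has at most $d(d-1)/2$ singular points [12, Ch. 5]. By Bézout's theorem, the number of lines is therefore at most
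$$(m-d)^2+2d(m-d)+\tfrac12d(d-1)\le m^2.\qquad\blacksquare$$

**Remark 1.** For a stable state-space model, $\Phi_G$ is continuous and the SRG is bounded. Then $K_G=\operatorname{co}\bigcup_\theta W_\theta$, and taking closures in (2) recovers [7, Theorem 1]. Steps 2 and 3 follow the pattern of facial reduction [13], carried out over a field of functions. The forms in Step 5 are Kippenhahn's [14].

**Remark 2.** The Cayley transform identifies $L_2(0,\infty)$ unitarily with $\mathcal H_2$ and turns delays into inner functions. Formula (2) therefore also holds for square continuous-time transfer matrices that are rational in $s$ and in finitely many delays $e^{-\tau s}$.

**Remark 3.** For $m=1$ and any $G\in\mathcal N$, each $W_\theta$ is a point. Then (F) gives $\mathcal A_G\subseteq\operatorname{ri}K_G$, so $S_G=\operatorname{ri}K_G$. This is the SRG form of Klein's theorem [8].

**Corollary 1.** *For $G\in\mathcal D^{m\times m}$, the set $\operatorname{SRG}(T_G)$ is compact if and only if $W_\theta=K_G$ a.e.*

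*Proof.* If $W_\theta=K_G$ a.e., then $S_G=E_G=K_G$. This compact set omits $1$, so the SRG is compact.

Conversely, compactness gives $S_G=K_G$. By (2), every extreme point of $K_G$ lies in $E_G$. For a.e. $\theta$, the closed convex set $W_\theta\subseteq K_G$ contains a fixed countable dense set of these extreme points. It therefore equals $K_G$. $\blacksquare$

The next result shows that $\mathcal D$ cannot be enlarged by any bounded analytic function, after scaling.

**Proposition 1.** *Every $a\in\mathcal H_\infty\setminus\mathcal D$ with $\|a\|_\infty<1$ is an entry of some $G\in\mathcal H_\infty^{3\times3}$ for which $S_G\ne\mathcal A_G$.*

*Proof.* Let $b$ be an outer function with $|b|^2=1-|a|^2$ on the circle. Let $G$ have first row $(0,a,b)$ and zero remaining rows. The unit vector $x=(0,\bar a,\bar b)^\top$ satisfies $\|Gx\|=1$ and $x^*Gx=0$. Hence $0\in E_G\subseteq\mathcal A_G$.

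If a nonzero input generated $0$, then $\|Y\|=\|U\|$ by (1). Equality in the Cauchy–Schwarz inequality would give $U=(0,\bar a,\bar b)^\top Y_1$ a.e., with $0\neq Y_1\in\mathcal H_2$. Then $\bar a=U_2/Y_1\in\mathcal N$, a contradiction. $\blacksquare$

One may take $a=e^{1/z}/3$, since a function analytic across the circle and in $|z|>1$, including $\infty$, belongs to $\mathcal D$ only if it is rational [11].

## IV. Exact Inputs and Finite Tests for State-Space Models

Consider a real model with $n$ states, $m$ inputs, and $m$ outputs,
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,\qquad x_0=0,\tag{8}$$
with $G(z)=C(zI-A)^{-1}B+D$. Neither stability nor minimality is assumed. Call $\theta$ *regular* if $e^{j\theta}$ is not an eigenvalue of $A$. By continuity, $K_G$ is the closed convex hull of the sets $W_\theta$ with $\theta$ regular.

A *multisine* is a list of distinct regular frequencies $\theta_1,\dots,\theta_\nu$ with nonzero amplitudes $a_i\in\mathbb C^m$. Put
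$$\lambda_i=e^{j\theta_i},\qquad \xi_i=(\lambda_iI-A)^{-1}Ba_i,\qquad w_i=\frac{a_i^*Q(\theta_i)a_i}{a_i^*P(\theta_i)a_i}.$$
The multisine is *transient-free* if $\sum_i\xi_i=0$, that is, if its steady-state trajectory starts at the origin.

**Theorem 2.** *For the model (8), a point $\eta$ belongs to $S_G$ if and only if*
$$\eta=\sum_{i=1}^\nu\alpha_iw_i,\qquad\alpha_i>0,\qquad\sum_{i=1}^\nu\alpha_i=1,\tag{9}$$
*for some transient-free multisine. One can always take $\nu\le n+4$. Given (9), the point $\eta$ is generated exactly by*
$$U(z)=\frac{\sum_i a_i/(z-\lambda_i)}{\sum_i\mu_i/(z-\lambda_i)},\tag{10}$$
*where $\mu_i$ is proportional to $a_i^*P(\theta_i)a_i/\alpha_i$ and $\sum_i\mu_i=1$.*

*Proof.* Suppose that (9) holds. Put
$$k_i=\frac z{z-\lambda_i},\qquad\Gamma=\sum_i\mu_ik_i,\qquad\phi_i=\frac{k_i}\Gamma,$$
so that $U=\sum_ia_i\phi_i$. The functions $\phi_i$ form a Clark basis [15]. We verify the properties we need.

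Away from the points $\lambda_i$, we have $\Re\Gamma\ge\frac12$ on $|z|\ge1$, with equality on the circle. Thus $1/\Gamma$ is a rational function in $\mathcal H_\infty$ that vanishes at each $\lambda_i$. Consequently $\phi_i\in\mathcal H_\infty$, and $\phi_i(\infty)=1$.

On the circle, $\bar k_i=1-k_i$ and $|\Gamma|^{-2}=\Gamma^{-1}+\bar\Gamma^{-1}$. Therefore
$$\bar\phi_i\phi_l=\frac{(1-k_i)k_l}{\Gamma}+\overline{\left(\frac{(1-k_l)k_i}{\Gamma}\right)}.$$
For $i\ne l$, both fractions belong to $\mathcal H_\infty$ and vanish at $\infty$. Hence $\int\bar\phi_i\phi_l=0$. Since $\sum_l\mu_l\phi_l=1$, we also obtain
$$\mu_i\int|\phi_i|^2=\int\bar\phi_i=1.$$

The transient-free condition gives
$$(zI-A)\sum_i\frac{\xi_i}{z-\lambda_i}=\sum_i\xi_i+B\sum_i\frac{a_i}{z-\lambda_i}=B\sum_i\frac{a_i}{z-\lambda_i}.\tag{11}$$
It follows that the output is $Y=\sum_iG(\lambda_i)a_i\phi_i\in\mathcal H_2^m$. By orthogonality, the point (1) equals
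$$\frac{\sum_i a_i^*Q(\theta_i)a_i/\mu_i}{\sum_i a_i^*P(\theta_i)a_i/\mu_i}=\sum_i\alpha_iw_i=\eta.$$

Conversely, let $\eta\in S_G$. Apply (7) with $\mathbb F$ the field of rational functions. Choose $\sigma$ so that both $\sigma R$ and $\sigma(zI-A)^{-1}BR$ are polynomials in $z^{-1}$. Then $\eta$ is generated by a trajectory whose input, state, and output transforms $U,X,Y$ are polynomials in $z^{-1}$.

Let $N$ exceed their degrees. Choose $N$ equally spaced points $\lambda_i$ on the circle, none an eigenvalue of $A$, and put $a_i=U(\lambda_i)$. Then $\xi_i=X(\lambda_i)$ and $\sum_i\xi_i=Nx_0=0$. Discard the indices with $a_i=0$. The discrete Parseval identity turns (1) into (9), with $\alpha_i$ proportional to $a_i^*P(\theta_i)a_i$.

It remains to reduce the number of frequencies. The combinations in (9) are exactly the points of $\operatorname{ri}\operatorname{co}\{w_i\}$. Steinitz's theorem states that an interior point of a convex hull in $\mathbb R^d$, $d\ge1$, is interior to the hull of at most $2d$ of the generating points [16, §1.3]. Hence there is a set $J_0$ of at most four indices whose points have the same affine hull as all the $w_i$ and contain $\eta$ in the relative interior of their convex hull.

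Choose a set $J_1$ of at most $n$ indices outside $J_0$ whose vectors $\xi_i$ span $\{\xi_i:i\notin J_0\}$. For suitable scalars $d_i$,
$$\sum_{i\in J_0}\xi_i+\sum_{i\in J_1}d_i\xi_i=0.$$
Delete from $J_1$ the indices with $d_i=0$, and replace $a_i$ by $d_ia_i$ for the others. This leaves each $w_i$ unchanged. The multisine indexed by $J_0\cup J_1$ is transient-free, and $\eta$ remains in the relative interior of the hull of its points. $\blacksquare$

**Remark 4.** The input (10) is the impulse response of a stable filter of order at most $n+3$, however close $\eta$ is to the boundary of $K_G$.

**Theorem 3.** *For the model (8) and a face $F$ of $K_G$, the following are equivalent.*

1. *$F$ meets $S_G$.*
2. *$F$ meets $W_\theta$ for every regular $\theta$.*
3. *$F$ meets $W_\theta$ for $n+1$ distinct regular frequencies in $[0,2\pi)$.*
4. *$F$ contains a point generated by a real input supported on $\{0,\dots,n\}$ with $x_{n+1}=0$.*

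*For each $n\ge1$, neither the number of frequencies in 3 nor the input length in 4 can be reduced in general.*

*Proof.* If $U$ generates a point of $F$, then (F) gives $w_U(\theta)\in F$ a.e. Statement 2 follows by continuity and compactness. The implications $2\Rightarrow3$ and $4\Rightarrow1$ are immediate.

Assume 3, and choose amplitudes with $w_i\in F$. The $n+1$ vectors $\xi_i\in\mathbb C^n$ are linearly dependent. Discarding and rescaling amplitudes gives a transient-free multisine with $\nu\le n+1$ and all $w_i\in F$. By Theorem 2, the input $U$ in (10) generates a point of $F$, so $w_U\in F$ a.e. Define
$$\tilde U=z^{1-\nu}\prod_l(z-\lambda_l)\sum_i\frac{a_i}{z-\lambda_i}.$$
This is a nonzero polynomial in $z^{-1}$ of degree at most $n$. By (11), its state transform is the same expression with $\xi_i$ in place of $a_i$. Thus the state vanishes from time $n+1$ onward. Since $\tilde U$ is a scalar function times $U$, we have $w_{\tilde U}=w_U$ a.e. So $\tilde U$ generates a point of $F$.

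The model is real, so the real and imaginary parts of this trajectory are also trajectories. Each of $\|u\|^2$, $\|y\|^2$, and $\Re\langle u,y\rangle$ is the sum of its values on the two parts. The generated point is therefore a combination, with positive weights, of the points generated by the nonzero parts. Because $F$ is a face, those points lie in $F$. This proves 4.

For sharpness in 3, take $G=(1+z^{-n})/2$, which has an $n$-state realization with nilpotent $A$. The point $f_{bk}(1)=-j$ lies on the unit circle, so it is an extreme point of $K_G$. It belongs to $W_\theta$ for exactly $n$ frequencies, so 2 fails.

For sharpness in 4, take the order-$n$ system of size $3\times3$ with first row $(0,1,z^{-n})/\sqrt2$ and zero remaining rows. Its gain is one, and $F=K_G\cap\{\Re w=0\}$ is a face. A nonzero input generates a point of $F$ exactly when $U_1=0$ and $U_2=z^{-n}U_3$. Such inputs exist, and none is supported on $n$ consecutive instants. $\blacksquare$

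**Corollary 2.** *For the model (8), every SRG point is generated by a real, finitely supported input with finitely supported output.*

*Moreover, let $S^{(N)}$ be the subset of $S_G$ generated by complex inputs supported on $\{0,\dots,N-1\}$ with $x_N=0$. If the SRG is compact, then $S_G=S^{(n+1)}$. Otherwise $S_G\neq S^{(N)}$ for every $N$.*

*Proof.* The proof of Theorem 2 supplies a finitely supported complex trajectory for each point. Add its real part to a copy of its imaginary part, delayed so that the supports are disjoint. The quantities $\|u\|^2$, $\|y\|^2$, and $\Re\langle u,y\rangle$ are unchanged, which proves the first claim.

Each $S^{(N)}$ is a numerical range on a finite-dimensional space, possibly empty. It is therefore compact and convex, and it omits $1$. So $S_G=S^{(N)}$ forces the SRG to be compact. Conversely, if the SRG is compact, then $S_G=K_G$. By Theorem 3, $S^{(n+1)}$ contains every extreme point of $K_G$, and hence all of $K_G$. $\blacksquare$

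## V. Examples

### A. Unit Delay

For $G=z^{-1}$, take $A=0$, $B=C=1$, and $D=0$. The multisine with $\lambda_1=1$, $\lambda_2=-1$, and $a_1=a_2=1$ is transient-free. Formula (10) gives
$$U=\frac{2z}{z-\delta},\qquad\delta=\alpha_1-\alpha_2\in(-1,1).$$
This input generates the SRG points $\delta\pm j\sqrt{1-\delta^2}$. The remaining points $\pm1$ of the unit circle are each touched at only one frequency, so Theorem 3 excludes them.

### B. $2\times2$ MIMO Plant

The $2\times2$ example in [7] is
$$G=\frac{C}{z-\pi_0},\qquad \pi_0=0.9048,\qquad C=\begin{bmatrix}0.09516&0.03807\\-0.02974&0.04758\end{bmatrix}.$$
By (4), a persistent line would give real numbers $(\alpha,\beta,\gamma)\ne0$ with
$$\det\big(\alpha I+\beta(G+G^*)+\gamma G^*G\big)=0$$
on the whole circle. Multiply the matrix by $|z-\pi_0|^2$. The determinant becomes a trigonometric polynomial whose $z^2$ coefficient is $\det(\beta C^\top-\alpha\pi_0I)$.

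Since $(\operatorname{tr}C)^2<0.0204$ and $4\det C>0.0226$, the matrix $C$ has no real eigenvalue. Thus $\alpha=\beta=0$, and then $\gamma=0$ because $C$ is invertible. No persistent line exists, so $S_G=\operatorname{int}K_G$. The SRG of this plant is open, and no input generates a point on the boundary of its closure.

### C. $3\times3$ MIMO Plant

Let
$$G=\begin{bmatrix}z^{-1}/2&0&0\\ \sqrt3/2&0&0\\0&0&(z^{-1}+z^{-3})/2\end{bmatrix}.$$
Here $\|Gx\|^2=|x_1|^2+\cos^2\theta\,|x_3|^2$, so $\ell=\{\Re w=0\}$ supports $K_G$. For $\theta\ne0,\pi$,
$$W_\theta\cap\ell=\{-\tfrac j2\cos\theta\}.$$
Thus $\ell$ is persistent, $K_\ell=[-j/2,j/2]$, and $E_G$ misses $\ell$. At $\theta=0$ and $\theta=\pi$, the third channel contributes $-j$ and $j$, so $K_G\cap\ell=[-j,j]$.

The SRG closure therefore contains the entire unit circle. By (2), the SRG itself contains exactly the two open arcs of that circle on which $|\Re\zeta|<1/2$. The second input channel also gives the extreme point $-1\in E_G$, so all three parts of (2) are needed.

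## VI. Conclusions

For square transfer matrices over $\mathcal D$, including unstable state-space models, the frequency-wise SRGs determine the operator SRG together with its attained boundary points. The closure admits every convex combination of frequency-wise points, while the SRG consists of the averages that weight almost every frequency positively. For real state-space models, attainment amounts to cancelling the transient of a multisine, which yields exact inputs and sharp finite tests. We have not determined whether the bounds $m^2$ and $n+4$ are optimal in general.
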